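# A 0.401-Approximation with $n\ln 2+O(k)$ Queries for Non-monotone Submodular Maximization with Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a non-negative submodular function on $n$ elements can be maximized under a cardinality bound $k$ with fewer than $n$ value queries. Sakaue showed that stochastic greedy attains a ratio close to $1/4$ with $n\ln 2+O(k)$ queries. We raise the ratio to $0.401$ while using at most $0.691n+O(k)$ queries in every run. To our knowledge, this is the first guarantee above $1/e$ that spends less than one query per element when $k=o(n)$. Our algorithm runs stochastic greedy on a small sample, tests the elements in pairs against random prefixes of the greedy solution, and optimizes over the $O(k)$ survivors. We also obtain the ratio $0.346$ with $n\ln2+O(1)$ queries for every $k$.

## 1 INTRODUCTION

Given a value oracle for a non-negative submodular function $f:2^V\to\mathbb R$ with $|V|=n$, and an integer $1\le k\le n$, we want to solve

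$$\text{maximize } f(S)\quad\text{subject to } S\subseteq V,\ |S|\le k. \tag{1}$$

When evaluations of $f$ dominate the cost, the constant in front of $n$ in the query count matters as well as the order of growth.

The stochastic greedy algorithm (SG) of Mirzasoleiman et al. (2015) repeatedly adds the best element of a random sample. Sakaue (2020) proved that a modified SG has expected ratio $\frac14(1-\delta)^2$ for (1). It makes $n\ln2+O(k/\delta)$ queries in the worst case and $n\ln 2+O(\delta n)$ in expectation. Much better ratios have been found since, but with larger query counts (Table 1). We ask how much of this progress is available within the budget of SG.

**Table 1: Randomized Algorithms for Problem (1).**

| | Expected ratio | Queries |
|---|---|---|
| Theorem 2(a) | $0.401$ | $0.691n+O(k)$ |
| Theorem 2(b) | $0.41$ | $(1+\delta)n+O_\delta(k)$ |
| Theorem 3 | $0.346$ | $n\ln2+O(1)$ |
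| Sakaue (2020) | $\frac14(1-\delta)^2$ | $n\ln2+O(k/\delta)$ |
| Abdi et al. (2026) | $1/e-O(\log^2(k+1)/k)$ | $4n+1$ |
| Buchbinder et al. (2017) | $1/e-\delta$ | $O(n\delta^{-2}\log\frac1\delta)$ |
| Tukan et al. (2024) | $0.385$ | $O(n+k^2)$ |
| Chen et al. (2026) | $\chi-\delta$, with $0.464<\chi<0.471$ | $O_\delta(n^5\log^2 n)$ |

### 1.1 Our Contribution

- We give a $0.401$-approximation algorithm that makes at most $0.691n+O(k)$ queries in the worst case. Since $0.691<\ln 2$, it improves both the ratio and the leading coefficient of Sakaue's theorem. A variant achieves $0.41$ with $(1+\delta)n+O_\delta(k)$ queries.
- The $O(k)$ term matters when $k=\Theta(n)$. We therefore also prove the ratios $0.346$ with $n\ln2+O(1)$ queries and $1/e-\delta$ with $n+O_\delta(1)$ queries, both for all $k$.

The ratios hold in expectation, and the algorithms run in polynomial time. The constants in the additive terms are very large, so the results are asymptotic and we report no experiments.

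### 1.2 Related Work

With polynomially many queries, Buchbinder and Feldman (2024) reached $0.401$. Aggarwal and Lu (2026) improved this to $4/9$ and ruled out $0.4705$. Aggarwal and Du (2026) reached $2\sqrt3-3$, and Chen et al. (2026) reached a constant $\chi$ that is optimal for matroid constraints. We do not improve these ratios. Our contribution concerns the number of queries. We know of no earlier guarantee above $1/4$ for (1) with at most $n$ queries.

Several of our ingredients come from earlier work.

- Lemma 2 is the comparison inequality of Aggarwal and Lu (2026), in the parametrization of Aggarwal and Du (2026). It builds on double greedy (Buchbinder et al., 2015). These papers also combine it with projected gradient ascent.
- Lemma 3 adapts a device from parallel unconstrained maximization (Chen et al., 2019).
- Filtering against a greedy solution built on a sample goes back to Kumar et al. (2013). Rubinstein and Zhao (2022) used it for non-monotone objectives with exhaustive post-processing, and our treatment of bounded $k$ follows them.
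- Pooled tests are due to Dorfman (1943).
- Theorem 3 uses the recursion of measured greedy (Feldman et al., 2011).

The closest algorithm in structure is the single-pass $(4/9-\delta)$-approximation in arXiv:2612.11684, Theorem 14.1. It also filters and then post-processes, but it uses several thresholds and is stated with a polynomial query bound. We can afford only one threshold per element, and less than one query. The new parts of our argument are the analysis of a test against one random prefix (Lemma 8) and the test for pairs (Lemma 7).

### 1.3 Notation and Definitions

Write $f_X(Y)=f(X\cup Y)-f(X)$, $f_X(v)=f_X(\{v\})$, and $[x]_+=\max\{x,0\}$. Submodularity means $f_X(v)\ge f_Y(v)$ for $X\subseteq Y$ and $v\notin Y$. Let $A^*$ be an optimal solution and $\mathrm{OPT}=f(A^*)$. Subadditivity gives $f(X)\le i\cdot\mathrm{OPT}$ whenever $|X|\le ik$ for an integer $i\ge 1$. A dummy element has zero gain with respect to every set, and is deleted from outputs.

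We fix an integer $J\ge10^4$ and a number $b\in[\sqrt5-1,\,1.3]$, and put

$$\epsilon=1/J,\qquad k_0=\epsilon^{-5},\qquad K=\lfloor\epsilon k\rfloor,\qquad \Gamma=1+b+\frac1{4b}.$$

The notation $O(\cdot)$ hides absolute constants, and $O_\epsilon(\cdot)$ hides constants that depend on $\epsilon$.

### 1.4 Organization

Section 2 explains how to optimize over a pool of $O(k)$ elements. Section 3 shows how to find the pool and proves the theorems. Section 4 discusses what remains open. Deferred proofs are in the appendix.

## 2 COMPARISON INEQUALITY AND PROOF FOR SMALL POOLS

We begin with the sampling lemma that also underlies Sakaue's analysis.

**Lemma 1** (Buchbinder et al., 2014, Lemma 2.2). *Let $g$ be non-negative and submodular. If a random set $R$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E[g(R)]\ge(1-p)g(\emptyset)$.*

Apply this to $g(\cdot)=f(X\cup\cdot)$, replacing $R$ by $\emptyset$ whenever $f_X(R)\ge0$. For fixed $X$ we get

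$$\mathbb E\,[-f_X(R)]_+\le p\,f(X). \tag{2}$$

Next let $g$ be non-negative and submodular on a set $U$. Its multilinear extension $G(p)$ is the expected value of $g$ on a set containing each $i$ independently with probability $p_i$. Given $x\in[0,1]^U$, number the elements so that $x_i(1-x_i)$ is non-decreasing, and define

$$p_i=\frac{x_i}{b+x_i},\qquad L_i=(p_1,\dots,p_i,0,\dots,0),\qquad M_i=(p_1,\dots,p_i,1,\dots,1),$$

$$q_i=(1-p_i)\,\partial_iG(L_{i-1})+p_i\,\partial_iG(M_{i-1}).$$

**Lemma 2** (cf. Aggarwal and Lu, 2026). *For every $Q\subseteq U$,*

$$g(Q)+b\,g(\emptyset)\le\Gamma\,G(p)+\langle q,\mathbf 1_Q-x\rangle .$$

The term $b\,g(\emptyset)$ will pay for the optimal elements that our tests miss. The next lemma bounds the gains, so that a constant number of gradient steps makes the inner product small.

**Lemma 3.** *Let $k\ge k_0$, and let $S,P$ be disjoint with $|S|\le k\le N=|P|$. Order $P$ uniformly at random. Let $R$ be its first $K$ elements, and let $U$ be $P$ without its first $K$ and last $K$ elements. For $X\subseteq U$ and $v\in U$, define*

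$$g(X)=f(S\cup R\cup X),\qquad d_v=\max\{[g_\emptyset(v)]_+,\,[-g_{U-v}(v)]_+\}.$$

*Every gain of $v$ under $g$ has absolute value at most $d_v$. Moreover, for every $Q\subseteq P$,*

$$\mathbb E[g(Q\cap U)]\ge(1-2\epsilon)f(S\cup Q),\qquad \mathbb E\sum_{v\in U}d_v\le\frac{2N}K\Big(\frac Nk+2\Big)\mathrm{OPT}.$$

Both lemmas are proved in Appendix A. They give our post-processing procedure.

**Lemma 4.** *Let $k\ge k_0$, $|P|\le k_0k$, and let $r\ge0$ be an integer with $|S|+K+r\le k$. There is a procedure $\mathrm{Finish}(S,P,r)$ that makes $O_\epsilon(k)$ queries and returns a feasible set $A$ such that*

$$\Gamma\,\mathbb E[f(A)]\ge f(S\cup Q)+b\,f(S)-O(\epsilon)\mathrm{OPT}$$

*for every $Q\subseteq P$ with $|Q|\le br$.*

*Proof.* Remove the elements of $S$ from $P$ and $Q$, and pad $P$ with dummies if it has fewer than $k$ elements. Construct $R,U,g$ as in Lemma 3 and query all $d_v$. Elements with $d_v=0$ do not affect $g$, so discard them. Let

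$$\mathcal X=\Big\{x\in[0,1]^U:\sum_vx_v\le br\Big\},\qquad \|x\|^2=\sum_vd_vx_v^2.$$

Starting from $x^1=0$, perform $I$ iterations. In iteration $i$, form $p^i$ and $q^i$ from $x^i$. Estimate each partial derivative in $q^i$ by one sampled gain. This gives an unbiased estimate $\hat q^i$ with $|\hat q^i_v|\le d_v$, using at most $4|U|$ queries. Let $x^{i+1}$ be the point of $\mathcal X$ nearest in $\|\cdot\|$ to $(x^i_v+\hat q^i_v/(d_v\sqrt I))_v$.

The vector $y=\mathbf 1_{Q\cap U}$ lies in $\mathcal X$, and projection is non-expansive. Hence

$$\langle\hat q^i,y-x^i\rangle\le\frac{\sqrt I}2\big(\|y-x^i\|^2-\|y-x^{i+1}\|^2\big)+\frac1{2\sqrt I}\sum_vd_v .$$

The average over $i$ is at most $\sum_vd_v/\sqrt I$. By Lemma 3, some $I=O_\epsilon(1)$ makes its expectation at most $\epsilon\,\mathrm{OPT}$.

Choose $p$ uniformly among $p^1,\dots,p^I$. Lemmas 2 and 3, with $f(S\cup Q)\le2\,\mathrm{OPT}$, give the claimed bound for $\Gamma\,\mathbb E[G(p)]$.

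It remains to round $p$, whose coordinates sum to at most $r$. We use randomized pipage rounding, which needs no queries. While two coordinates $u,v$ are fractional, take a mean-zero step along $\pm(\mathbf 1_u-\mathbf 1_v)$ that makes one of them integral. The function $G$ is convex on this line. Round the last fractional coordinate independently. The resulting set $X$ has $|X|\le r$ and $\mathbb E[g(X)]\ge G(p)$. Return $S\cup R\cup X$. ∎

## 3 PROOF FOR GENERAL GROUND SETS

Section 3.1 proves the main guarantee under an assumption on $k$. Section 3.2 removes the assumption, and Section 3.3 removes the $O(k)$ term at some cost in the ratio.

### 3.1 Approximation Guarantee of Filtered SG

**Assumption 1.** *We have $k_0\le k\le n/k_0$, and $n$ is even.*

Let $T=\lceil J/b\rceil$.

> **Algorithm 1: Filtered SG** ($b=1.3$)
>
> *Stage 1: build a chain.* Set $S_0=\emptyset$ and $\tau_0=\infty$.
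>
> 1. For $j=1,\dots,J$, start from $S=S_{j-1}$ and repeat the following step $K$ times. Draw $\lceil\epsilon n/k\rceil$ independent uniform elements of $V$. Among those with $0<f_S(v)\le\tau_{j-1}$, if any, add one of largest gain to $S$. After the $K$ steps, set
> $$S_j=S,\qquad \tau_j=\min\Big\{\tau_{j-1},\ \frac{f(S_j)-f(S_{j-1})}{(1-\epsilon)K}\Big\}.$$
> 2. For $t=1,\dots,T$, draw $\epsilon^{-3}$ independent uniform elements. Let $z_t$ be the $\lceil0.32\epsilon^{-3}\rceil$-th smallest of their gains with respect to $S_t$.
>
> *Stage 2: test pairs.* Set $P=\emptyset$ and split $V$ into pairs uniformly at random. Process each pair $\{u,v\}$, with $u$ before $v$ in a fixed order, using independent random choices.
>
> 3. Draw a *level* $t$ uniformly from $\{1,\dots,T\}$ and query $y=f_{S_t}(\{u,v\})$. If $y>2\tau_t$, put both elements in $P$.
> 4. Otherwise *open* the pair with probability
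>    - $0.38$, if $z_t>0.55\tau_t$;
>    - $0.82$, if $z_t\le0.55\tau_t$ and $y>\tau_t+z_t$;
>    - $0$, in the remaining case.
> 5. If the pair is opened, query $f_{S_t}(u)$. Put $u$ in $P$ if $f_{S_t}(u)>\tau_t$, and put $v$ in $P$ if $y-f_{S_t}(u)>\tau_t$.
>
> Abort and return $\emptyset$ as soon as $|P|>2k/\epsilon^4$ or more than $(0.19+\epsilon)n$ pairs are opened.
>
> *Stage 3.* Return the best of $\mathrm{Finish}(S_j,P,k-(j+1)K)$ for $j=1,\dots,J-1$.

The *full-test variant* uses $b=\sqrt5-1$, opens every pair that reaches Step 4, and has no limit on openings.

The random level addresses a conflict. If few optimal elements enter $P$, we must pay for the missing ones with a long prefix $S_j$, and the low thresholds of late levels make this payment cheap. If many enter $P$, they need room and only a short prefix can be kept. A test at a late level may then have rejected an element because of a part of the chain that we later drop.

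By construction $|S_j|\le jK\le k$, the thresholds $\tau_j\ge0$ are non-increasing, and

$$(1-\epsilon)K\tau_j\le f(S_j)-f(S_{j-1})\le K\tau_{j-1}. \tag{3}$$

Let $H_j=\{v:f_{S_j}(v)>\tau_j\}$, with $H_0=\emptyset$. We call Stage 1 *good* if the following hold for all $t\le T$:

- $|H_t|\le k/\epsilon^3$;
- at most $(0.32+\epsilon)n$ elements have $f_{S_t}(v)<z_t$;
- at most $(0.68+\epsilon)n$ elements have $f_{S_t}(v)>z_t$.

**Lemma 5.** *Stage 1 is good with probability at least $1-2\epsilon$.*

*Proof.* Fix $j$ and the run up to $S_{j-1}$. For $S\supseteq S_{j-1}$, let $\theta(S)$ be the least $\theta\ge0$ such that at most $k/\epsilon^2$ elements outside $H_{j-1}$ have $f_S(v)>\theta$. Then $\theta(S)\le\tau_{j-1}$, and $\theta(S)$ does not increase as $S$ grows.

If $\theta(S)>0$, more than $k/\epsilon^2$ elements have gains in $[\theta(S),\tau_{j-1}]$. So a step gains less than $\theta(S)$ with probability at most $e^{-1/\epsilon}\le\epsilon^3$. By Markov's inequality, with probability at least $1-\epsilon^2$ this happens in at most $\epsilon K$ of the $K$ steps. In that event $\tau_j\ge\theta(S_j)$, and hence $|H_j\setminus H_{j-1}|\le k/\epsilon^2$.

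By Hoeffding's inequality, the two conditions on $z_t$ fail with probability at most $2e^{-2/\epsilon}\le\epsilon^2$. A union bound over $j$ and $t$ completes the proof. ∎

To track the optimum, order $A^*$ and let $A^*_{<o}$ be the elements preceding $o$. Define

$$\omega_o(X)=f_{X\cup A^*_{<o}}(o),\qquad w_o(X)=[\omega_o(X)]_+,\qquad W(X)=\sum_{o\in A^*}w_o(X).$$

Each $w_o$ is non-increasing in $X$, and $\sum_o\omega_o(X)=f_X(A^*)$. Submodularity gives $f_X(Q)\ge\sum_{o\in Q}\omega_o(X)$ for $Q\subseteq A^*$. Consequently $W(X)\le W(\emptyset)\le\mathrm{OPT}$, and

$$f(X\cup Q)\ge f(X\cup A^*)-\sum_{o\in A^*\setminus Q}w_o(X). \tag{4}$$

**Lemma 6.** *Let $|X|\le k$, and let a random set $R$ contain each element with probability at most $p$. There is a random variable $\Delta\ge0$ with $\mathbb E[\Delta]\le4p\,\mathrm{OPT}$ such that*

$$f(X\cup R\cup A^*)\ge f(X\cup A^*)-\Delta,\qquad W(X)-W(X\cup R)\le f_X(R)+\Delta.$$

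*Proof.* Set $\Delta=[-f_{X\cup A^*}(R)]_++\sum_{o\in R\cap A^*}[-\omega_o(X)]_+$. The first inequality is immediate. The second follows by summing

$$w_o(X)-w_o(X\cup R)\le\omega_o(X)-\omega_o(X\cup R)+\mathbf 1\{o\in R\}[-\omega_o(X)]_+$$

over $o$. For the expectation, use (2) together with $f(X\cup A^*)\le2\,\mathrm{OPT}$ and $\sum_o[-\omega_o(X)]_+=W(X)-f_X(A^*)\le2\,\mathrm{OPT}$. ∎

Given $S_{j-1}$, an element enters $S_j\setminus S_{j-1}$ with probability at most $K\lceil\epsilon n/k\rceil/n\le2\epsilon^2$. Apply Lemma 6 for each $j$, and let $D$ be the sum of the resulting variables. Then $\mathbb E[D]\le8\epsilon\,\mathrm{OPT}$. By (3), for $1\le j\le t\le J$,

$$f(S_j\cup A^*)\ge\mathrm{OPT}-D,\qquad W(S_j)-W(S_t)\le(t-j)K\tau_j+D. \tag{5}$$

For the next two lemmas, fix a good outcome of Stage 1 and let Stage 2 run without aborting. Let $m_{o,t}$ be the probability that $o\notin P$, given that its pair has level $t$. Define

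$$\phi(m)=\min\Big\{1,\ m+b-1-\frac{(2-b-m)^2}{2b}\Big\}\qquad(0\le m\le1).$$

This function is concave and non-decreasing, and it equals $1$ for $m\ge2-b$. Also $\phi(0)\ge0$, because $b\ge\sqrt5-1$.

**Lemma 7.** *For Algorithm 1 and for the full-test variant, every level $t$ satisfies*

$$\sum_{o\in A^*}w_o(S_t)\,m_{o,t}\le\tau_t\sum_{o\in A^*}\phi(m_{o,t})+O(\epsilon)\mathrm{OPT}.$$

*Proof.* Write $S,\tau,z$ for $S_t,\tau_t,z_t$. Fix $o$ with $w=w_o(S)>0$. Its partner $e$ is uniform in $V-o$. Call $e$ *disruptive* if $w_o(S+e)<(1-\epsilon)w$ or $f_S(e)<-\epsilon w$. Markov's inequality gives

$$w\Pr[e\text{ is disruptive}]\le\epsilon^{-1}\,\mathbb E\big[w-w_o(S+e)+[-f_S(e)]_+\big].$$

The integrand is non-negative, so taking $e$ uniform in $V$ instead costs at most a factor $2$. Sum over $o$, and apply Lemma 6 and (2) with $R=\{e\}$. The total is at most

$$\frac2\epsilon\Big(\mathbb E[f_S(e)]+\frac{4+k}{n}\mathrm{OPT}\Big)=O(\epsilon)\mathrm{OPT}. \tag{6}$$

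Here we used $\mathbb E[f_S(e)]\le\tau+|H_t|\,\mathrm{OPT}/n=O(\epsilon^2)\mathrm{OPT}$, which follows from (3), goodness, and Assumption 1.

Put $a=(1-2\epsilon)w$. If $e$ is not disruptive, then

$$f_{S+e}(o)\ge a,\qquad y=f_S(e)+f_{S+e}(o)\ge[f_S(e)]_++a.$$

Let $m\le m_{o,t}$ be the probability that $e$ is not disruptive and $o\notin P$. We claim that

$$am\le\tau\,\phi(m). \tag{7}$$

If $a\le\tau$, this follows from $\phi(m)\ge m$. If $a>2\tau$, Step 3 gives $m=0$.

Suppose $\tau<a\le2\tau$. With a non-disruptive partner, opening the pair puts $o$ in $P$, whichever of the two elements is queried. Thus $m=0$ in the full-test variant. For Algorithm 1, goodness gives $\Pr[f_S(e)<z]\le0.321$, and there are two cases.

- Suppose $z\le0.55\tau$. If $f_S(e)\ge z$, then $y>\tau+z$. Hence $m\le0.321+0.679\cdot0.18<0.45$. If also $a>1.55\tau$, then $y>\tau+z$ for every non-disruptive partner, so $m\le0.18$.
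- Suppose $z>0.55\tau$. Then $m\le0.62$. If also $a>1.45\tau$, then $f_S(e)\ge z$ implies $y>2\tau$. Hence $m\le0.321\cdot0.62<0.2$.

So $a\le\bar a\tau$ and $m\le\bar m$ for one of the following rows, where $b=1.3$.

| $\bar a$ | $\bar m$ | $\bar a\bar m$ | $\phi(\bar m)$ |
|---|---|---|---|
| $1.45$ | $0.62$ | $0.899$ | $>0.917$ |
| $1.55$ | $0.45$ | $0.6975$ | $>0.725$ |
| $2$ | $0.2$ | $0.4$ | $>0.403$ |

Concavity and $\phi(0)\ge0$ give $\phi(m)\ge(m/\bar m)\phi(\bar m)\ge\bar am$, which proves (7). Therefore

$$w\,m_{o,t}\le\tau\phi(m_{o,t})+2\epsilon w+w\Pr[e\text{ is disruptive}].$$

Sum over $o$, using (6) and $W(S)\le\mathrm{OPT}$. ∎

We now choose the prefix according to the expected number of optimal elements found.

**Lemma 8.** *Let $Q=A^*\cap P$. There is an index $j\in\{1,\dots,J-1\}$, determined by the instance and Stage 1, such that*

$$\mathbb E|Q|+\epsilon k\le b\,(k-(j+1)K),$$

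$$\mathbb E[f(S_j\cup Q)]+b\,f(S_j)\ge(1-O(\epsilon))\mathrm{OPT}-2D.$$

*Proof.* Define

$$\ell=1-\frac{\mathbb E|Q|}k,\qquad s=\frac{b-1+\ell}b,\qquad j=\lfloor sJ\rfloor-2,\qquad\lambda=\tau_j.$$

Since $0.19\le s\le1$, we have $1/6\le s-3\epsilon\le j\epsilon\le s-2\epsilon$. The first assertion follows from $b(1-s)=1-\ell$ and $K\le\epsilon k$.

By (3) and $K\ge(1-\epsilon)\epsilon k$,

$$\epsilon k\sum_{t\le j}\tau_t\le f(S_j)+O(\epsilon)\mathrm{OPT}. \tag{8}$$

In particular, $k\lambda=O(\mathrm{OPT})$. Monotonicity of $w_o$ gives

$$\mathbb E\sum_{o\in A^*\setminus Q}w_o(S_j)\le
\underbrace{\frac1T\sum_{t\le T}\sum_{o}w_o(S_t)m_{o,t}}_{E_1}
+\underbrace{\frac1T\sum_{j<t\le T}\big(W(S_j)-W(S_t)\big)}_{E_2}.$$

To bound $E_1$, let $u_t=k^{-1}\sum_o\phi(m_{o,t})\in[0,1]$. Pad each level with $k-|A^*|$ miss probabilities equal to $1$. The average miss probability is then $\ell$, so Jensen's inequality gives $T^{-1}\sum_tu_t\le\phi(\ell)$. Now use Lemma 7, the inequality $\tau_tu_t\le[\tau_t-\lambda]_++\lambda u_t$, the bound $1/T\le b\epsilon$, and (8):

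$$\begin{aligned}
E_1&\le b\epsilon k\sum_{t\le j}(\tau_t-\lambda)+k\lambda\phi(\ell)+O(\epsilon)\mathrm{OPT}\\
&\le b\,f(S_j)+k\lambda\big(\phi(\ell)-bs\big)+O(\epsilon)\mathrm{OPT}.
\end{aligned}$$

To bound $E_2$, use (5) and $T-j\le J[1/b-s]_++4$:

$$E_2\le b\epsilon^2k\lambda\sum_{j<t\le T}(t-j)+D\le k\lambda\,\frac{[1-bs]_+^2}{2b}+D+O(\epsilon)\mathrm{OPT}.$$

Since $bs=b-1+\ell$, the total coefficient of $k\lambda$ is

$$\phi(\ell)-(b-1+\ell)+\frac{[2-b-\ell]_+^2}{2b}.$$

It is zero for $\ell\le2-b$ and negative otherwise. Hence $E_1+E_2\le b\,f(S_j)+D+O(\epsilon)\mathrm{OPT}$. Combining this with (4) and (5) proves the second assertion. ∎

**Theorem 1.** *Under Assumption 1, Algorithm 1 and its full-test variant return a feasible set $A$ with*

$$\mathbb E[f(A)]\ge\Big(\frac1\Gamma-O(\epsilon)\Big)\mathrm{OPT}.$$

*In every run, Algorithm 1 makes at most $(0.69+2\epsilon)n+O_\epsilon(k)$ queries, and the variant makes at most $(1+\epsilon)n+O_\epsilon(k)$.*

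*Proof.* Stage 1 makes $\epsilon n+O_\epsilon(k)$ queries. Stage 2 makes $n/2$ queries plus one per opened pair. Stage 3 makes $O_\epsilon(k)$ queries. The abort rules therefore give the query bounds. Feasibility follows from Lemma 4.

Fix a good outcome of Stage 1. Every element of $P$ belongs to a pair that meets $H_t$ at its level $t$. Hence $|P|\le2k/\epsilon^4$.

Next consider the number of openings in Algorithm 1. If a pair avoids $H_t$ and has $y>\tau_t+z_t$, then both of its elements have gains above $z_t$. So a random pair avoids $H_t$ and is opened with probability at most

$$\max\{0.38,\ 0.82(0.68+\epsilon)^2\}=0.38.$$

The expected number of openings is thus at most $0.19n+k/\epsilon^3\le(0.19+\epsilon^2)n$.

For two distinct elements, consider their partners, levels, and coin flips. The joint law is within total variation distance $3/(n-1)$ of the product of the two marginal laws. Indicators of events determined by these data therefore have covariance $O(1/n)$. It follows that the number of openings has variance $O(n)$, and $|Q|$ has variance $O(k)$.

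Take $j$ from Lemma 8. By Chebyshev's inequality, with probability $1-O(\epsilon)$ there is no abort and $|Q|\le b(k-(j+1)K)$. On that event Lemma 4 applies to $S_j$ and $Q$. Since $f(S_j\cup Q)+b\,f(S_j)\le4\,\mathrm{OPT}$, the complementary event costs only $O(\epsilon)\mathrm{OPT}$. Lemma 8 now gives

$$\Gamma\,\mathbb E[f(A)\mid\text{Stage 1}]\ge(1-O(\epsilon))\mathrm{OPT}-2D.$$

Take expectations, using Lemma 5, $f\ge0$, and $\mathbb E[D]\le8\epsilon\,\mathrm{OPT}$. ∎

### 3.2 $0.401$-approximation for Every $k$

For bounded $k$, the pool can be searched exhaustively. Appendix B proves the following.

**Lemma 9.** *If $k<k_0$, the ratio $1/2.49-O(\epsilon)$ can be achieved with at most $(0.69+\epsilon)n+O_\epsilon(1)$ queries. The ratio $1/2-O(\epsilon)$ can be achieved with at most $(1+\epsilon)n+O_\epsilon(1)$ queries.*

**Theorem 2.** *The following hold for all $n$ and $k$.*

*(a) For an absolute constant $C$, a randomized algorithm makes at most $0.691n+Ck$ queries in every run and returns a feasible set $A$ with $\mathbb E[f(A)]\ge0.401\,\mathrm{OPT}$.*

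*(b) For every $\delta>0$, the ratio $0.41$ can be achieved with at most $(1+\delta)n+O_\delta(k)$ queries in every run.*

*Proof.* Add a dummy if $n$ is odd. If $k<k_0$, use Lemma 9. If $k\ge k_0$ and $n<k_0k$, call $\mathrm{Finish}(\emptyset,V,k-K)$. It makes $O_\epsilon(k)$ queries, and Lemma 4 applies with $Q=A^*$ because $b(k-K)\ge k$. In the remaining case use Theorem 1.

For $b=1.3$ we have $1/\Gamma=65/162>0.4012$, and $1/2.49>0.4016$. For $b=\sqrt5-1$ we have $1/\Gamma>0.4101$. Choosing $\epsilon$ sufficiently small proves both parts. ∎

### 3.3 $(ce^{-c}-\delta)$-approximation without the $O(k)$ Term

When $k$ is a constant fraction of $n$, we replace the filter by a batched version of SG. The proof is in Appendix C.

**Theorem 3.** *Fix $c\in[0.692,1)$ and $\delta>0$. For all $n$ and $k$, the expected ratio $ce^{-c}-\delta$ can be achieved with at most $(c+\delta)n+O_{c,\delta}(1)$ queries in every run.*

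Taking $c=0.692$ and $\delta=0.0003$ gives the ratio $0.346$ with $n\ln2+O(1)$ queries. Taking $c$ close to $1$ gives a ratio arbitrarily close to $1/e$ with $n+O(1)$ queries.

## 4 CONCLUSION AND DISCUSSION

The query budget of stochastic greedy supports the ratio $0.401$ up to an additive $O(k)$ queries, and $0.346$ up to an additive constant. We do not claim that either ratio is optimal. It remains open whether $4/9$, or the best polynomial-query ratio, can be reached with $n+O(k)$ queries. It is also open whether $1/e$ can be exceeded with $n$ queries for every $k$. A practical version would need much smaller constants in Lemmas 4 and 9.

## References

- Abdi, H., Banihashem, K., Hajiaghayi, M., Kintali, S., and Mittal, D. (2026). Optimal submodular secretary and beyond. arXiv:2611.17292.
- Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
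- Aggarwal, V. and Lu, Y. (2026). Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
- Buchbinder, N. and Feldman, M. (2024). Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2014). Submodular maximization with cardinality constraints. *SODA*.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 44(5).
- Buchbinder, N., Feldman, M., and Schwartz, R. (2017). Comparing apples and oranges: Query trade-off in submodular maximization. *Math. Oper. Res.*, 42(2).
- Chen, L., Feldman, M., and Karbasi, A. (2019). Unconstrained submodular maximization with constant adaptive complexity. *STOC*.
- Chen, S., Gao, Y., Lin, K., Sun, X., and Zhang, J. (2026). The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
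- Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.*, 14(4).
- Feldman, M., Naor, J., and Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. *FOCS*.
- Kumar, R., Moseley, B., Vassilvitskii, S., and Vattani, A. (2013). Fast greedy algorithms in MapReduce and streaming. *SPAA*.
- Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., and Krause, A. (2015). Lazier than lazy greedy. *AAAI*.
- *Optimal streaming submodular maximization over matroids and knapsacks* (2026). arXiv:2612.11684.
- Rubinstein, A. and Zhao, J. (2022). Maximizing non-monotone submodular functions over small subsets: Beyond 1/2-approximation. arXiv:2204.11149.
- Sakaue, S. (2020). Guarantees of stochastic greedy algorithms for non-monotone submodular maximization with cardinality constraint. *AISTATS*. arXiv:1908.06242.
- Tukan, M., Mualem, L., and Feldman, M. (2024). Practical 0.385-approximation for submodular maximization subject to a cardinality constraint. arXiv:2405.13994.

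# Appendix

## A PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Let $y=\mathbf 1_Q$, $\alpha_i=\partial_iG(L_{i-1})$, and $\beta_i=\partial_iG(M_{i-1})$. Let $Z_i$ agree with $p$ in its first $i$ coordinates and with $y$ elsewhere. Since $L_{i-1}\le Z_{i-1}\le M_{i-1}$, submodularity and multilinearity give

$$G(Z_{i-1})-G(Z_i)\le y_i(1-p_i)\alpha_i-(1-y_i)p_i\beta_i=(y_i-x_i)q_i+x_iq_i-p_i\beta_i .$$

Put $\theta_i=x_i(1-x_i)/b$. The definition of $p_i$ gives $x_i(1-p_i)=bp_i$ and $p_i(1-x_i)=\theta_i(1-p_i)$. Therefore

$$x_iq_i-p_i\beta_i=b\big(G(L_i)-G(L_{i-1})\big)+\theta_i\big(G(M_i)-G(M_{i-1})\big).$$

The $\theta_i$ are non-decreasing and lie in $[0,1/(4b)]$, and $G\ge0$. Summation by parts thus bounds the sum of the last terms by $G(p)/(4b)$. Summing over $i$ yields

$$g(Q)-G(p)\le\langle q,y-x\rangle+b\big(G(p)-g(\emptyset)\big)+\frac{G(p)}{4b}.\qquad∎$$

*Proof of Lemma 3.* For $v\notin X$, the gain $g_X(v)$ lies between $g_{U-v}(v)$ and $g_\emptyset(v)$, so $|g_X(v)|\le d_v$.

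Let $R'$ be the last $K$ elements. Then $g(Q\cap U)=f(S\cup(Q\setminus R')\cup R)$. Apply Lemma 1 to $R$ given $R'$, and then to $R'$ with the non-negative submodular function $Y\mapsto f(S\cup(Q\setminus Y))$. The resulting factor is

$$\Big(1-\frac K{N-K}\Big)\Big(1-\frac KN\Big)=1-\frac{2K}N\ge1-2\epsilon.$$

Let $\mu=\max_{X\subseteq P}f(S\cup X)\le(N/k+2)\mathrm{OPT}$. Let $c_i$ be the gain of the $i$-th element with respect to $S$ and its predecessors. Keeping only the elements of positive gain shows that $\sum_i[c_i]_+\le\mu-f(S)$. Since $\sum_ic_i\ge-f(S)$, we also have $\sum_i[-c_i]_+\le\mu$.

By symmetry and submodularity, $\mathbb E[c_i]_+$ is non-increasing in $i$, and $\mathbb E[-c_i]_+$ is non-decreasing. Thus $\mathbb E[c_{K+1}]_+$ and $\mathbb E[-c_{N-K}]_+$ are both at most $\mu/K$. For the element $v$ in any middle position, these are the expectations of the two terms defining $d_v$. Summing over the middle positions proves the bound. ∎

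## B PROOF OF LEMMA 9

If $n<k_0^3$, use exhaustive search. Otherwise run $k$ steps of SG. Each step draws $\lceil\epsilon n/k\rceil$ independent uniform elements and adds the best one if its gain is positive. Let $S^i$ be the solution after step $i$, and let $\gamma_i\ge0$ be the gain of that step. Put $S=S^k$ and $\tau=\min_i\gamma_i$. Then $k\tau\le f(S)$, and Lemma 1 gives

$$\mathbb E[f(S\cup A^*)]\ge(1-2\epsilon)\mathrm{OPT}.$$

A fresh uniform element beats all of $h$ independent samples with probability at most $1/(h+1)$. So in expectation at most $k/\epsilon$ elements have gain above $\gamma_i$ at step $i$. It follows that $H=\{v:f_S(v)>\tau\}$ has expected size at most $k^2/\epsilon$.

Partition $V$ uniformly at random into groups of prescribed sizes between $1$ and $7$. For $2\le h\le7$, put a fraction $0.49/(h-1)$ of the elements in groups of size at least $h$. Round down the number of groups of each size $h\ge2$, and make the leftover elements singletons. The number of groups is

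$$n\Big(1-0.49\sum_{h=2}^7\frac1{h(h-1)^2}\Big)+O(1)\le0.69n+O(1).$$

Query each group $X$, and add it to $P$ if $f_S(X)>|X|\tau$. Every added group meets $H$. Abort if $|P|>7k^2/\epsilon^2$, which has probability at most $\epsilon$. Otherwise return the best feasible subset of $S\cup P$, using $O_\epsilon(1)$ further queries.

We analyze the run without the abort, which changes the expected value by at most $\epsilon\,\mathrm{OPT}$. Fix the SG run and $o\in A^*$. Let $Y$ be the other members of the group of $o$. By (2),

$$\mathbb E[-f_{S+o}(Y)]_+\le\frac{12\,\mathrm{OPT}}{n-1}.$$

Hence $f_{S+o}(Y)\ge-\epsilon\,\mathrm{OPT}/k$ except with probability $O(\epsilon/k)$. Outside this exception, the group has gain at least $a=f_S(o)-\epsilon\,\mathrm{OPT}/k$.

If $a>7\tau$, the group is added. If $(h-1)\tau<a\le h\tau$ with $2\le h\le7$, it can be missed only if its size is at least $h$. This has probability at most $0.49/(h-1)$, while $a-\tau\le(h-1)\tau$. If $a\le\tau$, then $[f_S(o)-\tau]_+\le\epsilon\,\mathrm{OPT}/k$. Using $f_S(o)\le\mathrm{OPT}$ for the exception, we obtain

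$$\mathbb E\sum_{o\in A^*\setminus P}[f_S(o)-\tau]_+\le0.49k\tau+O(\epsilon)\mathrm{OPT}.$$

Let $l=|A^*\setminus P|$ and $Q=A^*\cap P$. The set $S^l\cup Q$ is feasible, and submodularity gives

$$f(S\cup A^*)\le f(S^l\cup Q)+\sum_{i>l}\gamma_i+l\tau+\sum_{o\in A^*\setminus P}[f_S(o)-\tau]_+ .$$

The two middle terms sum to at most $f(S)$. The output $A$ is at least as good as both $S$ and $S^l\cup Q$. Taking expectations gives $(1-O(\epsilon))\mathrm{OPT}\le2.49\,\mathbb E[f(A)]$.

If all groups are singletons, the last sum vanishes and the coefficient is $2$. ∎

## C PROOF OF THEOREM 3

If $Ck\le0.001n$, use Theorem 2(a). Otherwise $n/k=O(1)$. Choose $\epsilon$ small compared with $\delta$ and $1-c$, and then choose a large constant $I$. We may assume that $n$ is large in terms of these constants, since bounded instances can be solved exhaustively.

Construct $R,U,g$ by Lemma 3 with $S=\emptyset$ and $P=V$. This needs no queries. Put

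$$Q=A^*\cap U,\qquad \pi=c/I,\qquad h=\lfloor(k-K)/I\rfloor,\qquad X_0=\emptyset.$$

In round $i=0,\dots,I-1$, sample each element of $U\setminus X_i$ independently with probability $\pi$ and query its gain. Let $Y$ consist of the sampled elements with the $h$ largest positive gains, or all those of positive gain if there are fewer. Break ties by a fixed order, and set $X_{i+1}=X_i\cup Y$. Return the feasible set $R\cup X_I$.

Abort if more than $(c+\delta)n$ elements are sampled in total. For large $n$ this has probability at most $\epsilon$, so it costs at most $\epsilon\,\mathrm{OPT}$. Below we ignore the abort and condition on $R$ and $U$.

Fix $X=X_i$. Given that an element of $Q$ is sampled, Chebyshev's inequality shows that fewer than $h$ other elements of $Q$ are sampled with probability at least $1-\epsilon$. When at most $h$ elements of $Q$ are sampled, the total gain of $Y$ is at least the sum of their positive gains. Hence

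$$\mathbb E\sum_{v\in Y}g_X(v)\ge(1-\epsilon)\pi\sum_{o\in Q}[g_X(o)]_+\ge(1-\epsilon)\pi\,g_X(Q).$$

Define $\partial_v(Z)=g(Z+v)-g(Z-v)$, which is non-increasing in $Z$. Submodularity gives $g_X(Y)\ge\sum_{v\in Y}\partial_v(X\cup Y)$.

Let $Y^v$ be the set selected when $v$ is deleted from the sample. It contains $Y-v$, is independent of whether $v$ is sampled, and equals $Y$ when $v$ is not sampled. Therefore

$$\begin{aligned}
\mathbb E\big[\mathbf 1\{v\in Y\}\big(\partial_v(X)-\partial_v(X\cup Y)\big)\big]
&\le\pi\,\mathbb E\big[\partial_v(X)-\partial_v(X\cup Y^v)\big]\\
&\le\frac\pi{1-\pi}\,\mathbb E\big[\partial_v(X)-\partial_v(X\cup Y)\big].
\end{aligned}$$

Sum the last expression over $v$, take the expectation over $X_i$, and call the result $e_i\ge0$. These errors telescope:

$$\sum_ie_i\le\frac{2\pi}{1-\pi}\sum_vd_v.$$

Each element belongs to $X_i$ with probability at most $1-(1-\pi)^i$. Lemma 1 gives $\mathbb E[g(X_i\cup Q)]\ge(1-\pi)^ig(Q)$. Combining the bounds and using $g\ge0$,

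$$\mathbb E[g(X_{i+1})]\ge(1-\pi)\mathbb E[g(X_i)]+(1-\epsilon)\pi(1-\pi)^ig(Q)-e_i .$$

Iterating yields

$$\mathbb E[g(X_I)]\ge(1-\epsilon)\,c\,(1-c/I)^{I-1}g(Q)-\frac{2\pi}{1-\pi}\sum_vd_v .$$

By Lemma 3, $\mathbb E[g(Q)]\ge(1-2\epsilon)\mathrm{OPT}$ and $\mathbb E\sum_vd_v=O_\epsilon(\mathrm{OPT})$. For sufficiently large $I$, the expected ratio is therefore at least $ce^{-c}-O(\epsilon)$. The algorithm makes at most $(c+\delta)n+I$ queries. ∎
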